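# HELLY NUMBERS FOR THE DIMENSION OF TROPICAL LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is proved that a tropical linear system in $n$ unknowns whose solution cone has dimension $r\ge1$ contains a subsystem of fewer than $2\binom nr$ equations with the same dimension, while $\binom{n-1}{r}$ equations can be necessary. The upper bound holds for finite intersections of arbitrary tropical cones, and for these it is optimal up to a factor of 2 for all $1\le r<n$. A unique solution of a tropical linear system in $n\geq 2$ unknowns is determined by at most $\lfloor 3n/2\rfloor-2$ of the equations, and this bound is exact.

**Keywords.** Tropical linear systems, dimension, uniqueness of a solution, tropical Helly theorem.

**Subject classification.** 15A80, 52A35, 14T10.

## Introduction

Let $\mathbb R_\infty:=\mathbb R\cup\{\infty\}$ and $[n]:=\{1,\dots,n\}$, where $n\ge2$. A vector $x\in\mathbb R_\infty^n$ is a *solution* of the *tropical linear system*

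$$(0.1)\qquad \min_{1\le j\le n}\{a_{i,j}+x_j\},\quad 1\le i\le m,\qquad a_{i,j}\in\mathbb R_\infty,$$

if each of the $m$ minima is attained at least twice. The solutions, including the trivial one $(\infty,\dots,\infty)$, form a *tropical cone*: a set closed under the coordinatewise minimum $x\wedge y$ and under adding a constant $\lambda\in\mathbb R_\infty$ to all coordinates. So do the solutions of a *min-linear equation* $\min_j\{a_j+x_j\}=\min_j\{b_j+x_j\}$.

We call $S\subset[n]$ *independent* in a cone $U$ if the projection of $U$ to the coordinates in $S$ contains a nonempty open subset of $\mathbb R^S$. Equivalently, there are vectors $z^s\in U$, $s\in S$, such that

$$(0.2)\qquad z^s_s<\infty\quad\text{and}\quad z^s_s<z^{s'}_s\quad\text{for all } s'\in S\setminus\{s\}.$$

Indeed, given (0.2), the vectors $\bigwedge_s(z^s+\delta_s)$ with small $|\delta_s|$ project onto an open set. Conversely, one obtains $z^s$ by slightly lowering the $s$-th coordinate of an interior point of the projection and lifting the result to $U$.

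The *dimension* $\dim U$ is the largest size of an independent set. For the solutions of (0.1) it is the usual dimension, which exceeds the projective one by 1. Thus dimension 0 means that (0.1) is unsolvable, and dimension 1 means that its solution is unique in the tropical projective space.

By Grigoriev (2013, Corollary 4.1 and Remark 4.4), an unsolvable system (0.1) has an unsolvable subsystem of $n$ equations; see also Develin *et al.* (2005) and Izhakian & Rowen (2009). The same paper goes on to test uniqueness of a solution and contrasts this with the NP-hardness of computing the dimension (Grigoriev & Podolskii 2012). This suggests the question studied here: *how many of the equations are needed to witness uniqueness, or more generally the dimension?*

In classical linear algebra $n-r$ equations witness dimension $r$, and they even define the solution set. Tropically, no function of $n$ bounds the number of equations needed to define the solution set. For example, take $n=5$, the equations $x_1=x_2$ and $x_3=x_4$, and the rows $(k,k,-k,-k,0)$ for $1\le k\le m$. The vector $(-k,-k,k,k,-1/2)$ violates only the $k$-th of these rows.

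We call a finite family of cones in $\mathbb R_\infty^n$ *$r$-irredundant* if its intersection has dimension at most $r$, while after deleting any one member the intersection has dimension greater than $r$. Let $H(n,r)$ be the supremum of the sizes of such families. Let $h(n,r)\le H(n,r)$ be the same supremum when each cone is given by a single equation of type (0.1).

In Sections 1 and 2, we bound $H(n,r)$ from above, first for cones of finite vectors and then in general. In Section 3, we give examples. Together they show that for all $1\le r<n$

$$(0.3)\qquad \binom nr\le H(n,r)\le B(n,r):=\frac{2r(n-r)}{r(n-r)+1}\binom nr<2\binom nr,$$

$$(0.4)\qquad \binom{n-1}{r}\le h(n,r)<2\binom nr .$$

The lower bound in (0.3) is realized by min-linear equations, and the upper bound is attained for $r=1$. The two bounds in (0.4) differ by the factor $2n/(n-r)$. So they determine $h(n,r)$ up to a factor of 4 for $r\le n/2$, and they show that $\max_r h(n,r)$ has order $2^n/\sqrt n$. For a fixed codimension $c=n-r$ they only place $h(n,r)$ between the orders $n^{c-1}$ and $n^c$, and we do not close this gap.

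In Section 4, we prove that the exact number of equations of (0.1) needed to witness uniqueness in the worst case is $\lfloor 3n/2\rfloor-2$.

For ordinary convex sets the question was answered by Katchalski (1971); see also Bárány & Kalai (2022, Theorem 3.1). A finite family of convex sets in $\mathbb R^{n-1}$ has an intersection of dimension at least $r\ge 1$ as soon as every subfamily of at most $\max\{n,2(n-r)\}$ sets does. The bounds (0.3) are the tropical counterpart of this theorem. The classical and tropical numbers agree for $r=1$, but the tropical one is exponential in $n$ for $r$ near $n/2$.

The case $r=0$, where $H(n,0)=n$, is the tropical Helly theorem (Briec & Horvath 2004; Gaubert & Sergeev 2007; Gaubert & Meunier 2010). We know of no earlier upper bound for $r\ge1$. Our Lemma 1.2 is the combination step used by Gaubert & Meunier (2010) and by Davydow (2013, Theorem 2). Applying that step separately to each coordinate projection gives only $(n-r)^2\binom nr$, as noted after Lemma 1.6. The main work of this paper lies in replacing the factor $(n-r)^2$ by 2.

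Bogart *et al.* (2007) proved that a tropical basis of the uniform matroid of rank $r$ has at least $\frac1{r+1}\binom nr$ elements. Yu & Yuster (2006, Lemma 5) exhibited an inclusion-minimal basis with $\binom{n-1}{r}$ elements. The lower bound in (0.4) comes from their example; we only observe that deleting an equation from it raises the dimension.

## 1. Bounding irredundant families of cones with finite coordinates

For cones $C_1,\dots,C_m$ we write throughout
$$V:=\bigcap_kC_k,\qquad V_i:=\bigcap_{k\ne i}C_k\supset V.$$
In this section a cone is a subset of $\mathbb R^n$ closed under $\wedge$ and under adding real constants. We call it *compact* if it is closed and all differences $x_u-x_v$ are bounded on it.

**Theorem 1.1.** *Let $1\le r<n$ and let $C_1,\dots,C_m\subset\mathbb R^n$ be cones. Suppose that $V$ is nonempty and compact, that $\dim V\le r$, and that $\dim V_i>r$ for all $i$. Then $m\le B(n,r)$.*

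We use the following *dependence theorem*. Among any $N+1$ vectors $z^i\in\mathbb R_\infty^N$ there is a nonempty subfamily, with real constants $\lambda_i$, such that every finite coordinate of $\bigwedge(z^i+\lambda_i)$ is attained by at least two terms. This is the solvability of $N$ tropical equations in $N+1$ unknowns (Grigoriev 2013, Corollary 4.1 and Remark 4.4). It also follows from the tropical Radon theorem (Gaubert & Meunier 2010).

The next lemma holds over $\mathbb R_\infty$ as well.

**Lemma 1.2.** *Let $q\in V$, and let $z^i\in V_i$ for $i$ in a subset $E\subset[m]$. If every coordinate of $x:=q\wedge\bigwedge_{i\in E}z^i$ is attained by $q$ or by at least two of the $z^i$, then $x\in V$. The same is true with $q$ omitted.*

**Proof.** Fix $k$. Dropping the term $z^k$, if it is present, does not change $x$. All the remaining terms lie in $C_k$. □

Denote by $\mathbf 1_L$ the indicator vector of a set $L$. "For small $\delta$" will mean for all sufficiently small $\delta>0$. Suppose that $p,z$ lie in a cone $U$, that $\mu:=\min_v\{z_v-p_v\}$, and that $L$ is the set of $v$ attaining this minimum. Then for small $\delta$

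$$(1.3)\qquad p-\delta\mathbf 1_L=p\wedge(z-\mu-\delta)\in U .$$

The following lemma is proved by contracting cycles, like the familiar bound $2n-2$ on the number of arcs of a minimally strongly connected digraph.

**Lemma 1.4.** *Let $K_i$, $i\in E$, be nonempty proper subsets of a finite nonempty set $\Omega$. Suppose that in every nonempty subfamily whose union is not $\Omega$, some element is covered exactly once. Then $|E|\le2|\Omega|-2$.*

**Proof.** We use induction on $|\Omega|$. For $|\Omega|=1$ there are no such sets, so let $|\Omega|\ge2$.

For each $y\in\Omega$ there is an element $\varphi(y)\ne y$ such that at most one $K_i$ contains $\varphi(y)$ and omits $y$. Indeed, take an element covered exactly once by the sets omitting $y$, or any element other than $y$ if there are no such sets.

Let $Z$ be a cycle of the map $\varphi$, so $|Z|\ge2$. Discard the at most $|Z|$ sets which contain $\varphi(y)$ and omit $y$ for some $y\in Z$. Each remaining set contains all of $Z$ or none of it. After contracting $Z$ to one element, the remaining sets satisfy the hypothesis. Hence
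$$|E|\le|Z|+2(|\Omega|-|Z|+1)-2\le2|\Omega|-2.\qquad\square$$

For $J\subset[n]$ with $|J|=r$, let $E_J$ be the set of indices $i$ such that $J\cup\{t\}$ is independent in $V_i$ for some $t\notin J$. The main step is the following.

**Lemma 1.5.** *Under the hypotheses of Theorem 1.1, $|E_J|\le2r(n-r)$ for every $J$.*

**Proof (of Theorem 1.1).** Fix $i$. Take a set $S$ of size $r+1$ independent in $V_i$, with vectors $z^s$ as in (0.2). After adding small generic constants to these vectors, each coordinate $t$ of $\bigwedge_sz^s$ is attained by a single vector $z^{s(t)}$. For $t\notin S$, the same vectors show that $(S\setminus\{s(t)\})\cup\{t\}$ is independent in $V_i$.

Therefore $i\in E_J$ for the $r+1$ subsets $J\subset S$ of size $r$. For each of the $n-r-1$ elements $t\notin S$, we also have $i\in E_J$ for $r$ sets $J$ with $J\setminus S=\{t\}$. This makes $r(n-r)+1$ different sets in all. Counting the pairs $(i,J)$ with $i\in E_J$ by means of Lemma 1.5, we get
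$$m\,\bigl(r(n-r)+1\bigr)\le2r(n-r)\binom nr.\qquad\square$$

The rest of the section is devoted to Lemma 1.5, and $J$ is fixed from now on. A *frame* in a cone $U$ is a tuple of vectors $x^j\in U$, $j\in J$, with $x^j_j<x^k_j$ for all $k\ne j$. Its *point* is $x:=\bigwedge_jx^j$, so $x_j=x^j_j$ for $j\in J$.

A frame remains a frame when sufficiently small constants are added separately to its vectors. The termwise minimum of two frames is a frame, and its point is the minimum of their points. Hence the points of frames form a cone.

**Lemma 1.6.** *If $J$ is not independent in $V$, then it is independent in $V_i$ for at most $r(n-r+1)$ indices $i$.*

**Proof.** For each such $i$ choose a frame in $V_i$. Take $\varepsilon>0$ small enough for all these frames. In each frame, with point $x$, replace $x^j$ by $x^j\wedge(x+\varepsilon)$. Now $x^j_k=x^k_k+\varepsilon$ for distinct $j,k\in J$. So a frame is described by the $r(n-r+1)$ numbers $x^j_j$ and $x^j_t$, where $j\in J$ and $t\notin J$.

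Suppose that there are more than $r(n-r+1)$ frames. The dependence theorem gives a termwise minimum of shifts of some of them in which each of these numbers is attained twice. The coordinates $x^j_k$ are then attained twice as well. By Lemma 1.2 this minimum is a frame in $V$, a contradiction. □

Applied to all sets of size $r+1$, this argument would give only $m\le(r+1)(n-r)\binom n{r+1}=(n-r)^2\binom nr$.

Since $r(n-r+1)\le2r(n-r)$, Lemma 1.6 proves Lemma 1.5 when $J$ is not independent in $V$. We therefore assume that $J$ is independent in $V$. The plan is to choose at most $n-r$ points of $V$, to show that for every $i\in E_J$ the cone $V_i$ differs from $V$ near one of them, and to count these local differences.

Let $R\subset V$ be the cone of points of frames in $V$, and let $\overline R\subset V$ be its closure. For $t\notin J$, let $p^t$ be the coordinatewise infimum of $\{x\in R: x_t=0\}$. It is finite because $V$ is compact. Since $R$ is closed under $\wedge$, the vector $p^t$ is a limit of points of $R$. Thus
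$$p^t\in\overline R,\qquad p^t_t=0,\qquad p^t\le x-x_t\quad\text{for all }x\in\overline R.$$

Write $t\sim u$ if $p^t-p^u$ is a constant vector. This is an equivalence relation on $[n]\setminus J$. Let $A_t$ be the set of $j\in J$ for which some frame in $V$ has $x^j_t=x_t$. Clearly $A_t\ne\emptyset$. Let $\Gamma_t$ be the closed set of all $x\in\mathbb R^n$ such that

$$(1.7)\qquad x_k-x_t\ge p^t_k\ \text{ for all }k\in J,\quad\text{with equality for some }k\in A_t,$$

and put $\Gamma:=\bigcap_{t\notin J}\Gamma_t$. On $\Gamma_t$ we have $x_t=\min_{k\in J}\{x_k-p^t_k\}$. So a point of $\Gamma$ is determined by its coordinates in $J$.

**Lemma 1.8.** *We have $\overline R\subset\Gamma$. Moreover, $A_t=A_u$ whenever $t\sim u$.*

**Proof.** Let $x$ be the point of a frame in $V$, let $t\notin J$, and choose $j$ with $x^j_t=x_t$. The inequalities in (1.7) hold by the definition of $p^t$. We show that equality holds for $k=j$.

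Otherwise, some frame in $V$ has a point $y$ with $y_j-y_t<x_j-x_t$. Subtract a small constant from $x^j$. This does not change $x_j-x_t$, and now $x^j_t<x^k_t$ for all $k\ne j$. Next, shift the frame of $y$ so that $y_j<x_j$ and $y_t>x_t$. Then the vectors
$$z^t:=x^j,\qquad z^j:=y^j,\qquad z^k:=x^k\wedge y^k\quad(k\in J\setminus\{j\})$$
satisfy (0.2) for $S=J\cup\{t\}$. This contradicts $\dim V\le r$. Hence $R\subset\Gamma$, and so $\overline R\subset\Gamma$.

Let $t\sim u$. On $R$ we have $x_u-x_t\ge p^t_u$ and $x_t-x_u\ge p^u_t=-p^t_u$, so $x_u-x_t$ is constant on $R$. Take a frame with $x^j_t=x_t$ and subtract a small constant from $x^j$. Then $x_t$ decreases, hence so does $x_u$. The new value of $x_u$ can only be attained by the $j$-th vector. Thus $A_t\subset A_u$, and by symmetry $A_t=A_u$. □

For $t,u\notin J$ we have $p^u+p^t_u\le p^t$. Denote by
$$M(t,u):=\{v\in[n]:\ p^u_v+p^t_u=p^t_v\}$$
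the set of coordinates where equality holds. It contains $u$, and it equals $[n]$ exactly when $t\sim u$.

The point $p^t$ lies in $\Gamma_u$, and the inequalities defining $\Gamma_u$ that are tight at $p^t$ are those with $k\in M(t,u)$. Consequently, for any $L\subset[n]$ and small $\delta$,

$$(1.9)\qquad p^t-\delta\mathbf 1_L\in\Gamma_u\iff\begin{cases}L\cap M(t,u)\cap J=\emptyset&\text{if }u\notin L,\\ L\cap M(t,u)\cap A_u\ne\emptyset&\text{if }u\in L.\end{cases}$$

A *defect* of a cone $U$ is a pair $(t,L)$, with $t\notin J$ and $|L\cap J|\le1$, such that $p^t-\delta\mathbf 1_L\in U\setminus\Gamma$ for small $\delta$. In a defect, $L$ is nonempty. We call a defect *reduced* if $p^t-\delta\mathbf 1_L\in\Gamma_u$ for all $u\notin J$ with $u\not\sim t$. Both notions depend on $t$ only through its equivalence class.

**Lemma 1.10.** *The cone $V$ has no defects.*

**Proof.** Let $w:=p^t-\delta\mathbf 1_L\in V$, and choose $k\in J$ with $L\cap J\subset\{k\}$. Take a frame $(q^j)$ in $V$ whose point $q$ satisfies $q<p^t+\delta/2$ in all coordinates. Replace $q^k$ by $q^k\wedge(w+\delta/2)$.

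The result is again a frame, because $w_j+\delta/2=p^t_j+\delta/2>q_j$ for $j\in J\setminus\{k\}$. Hence $q\wedge(w+\delta/2)\in R$. Letting $q$ tend to $p^t$, we obtain $p^t-(\delta/2)\mathbf 1_L\in\overline R\subset\Gamma$. □

**Lemma 1.11.** *For every $i\in E_J$ the cone $V_i$ has a reduced defect.*

**Proof.** We first find some defect. Let $J\cup\{t\}$ be independent in $V_i$, with vectors $z^s$ as in (0.2), and fix $k\in J$. For small $|\lambda|$, the vector $z^k\wedge(z^t+\lambda)$ and the vectors $z^j$, $j\in J\setminus\{k\}$, form a frame. The points of these frames have the same coordinates in $J$ and different $t$-th coordinates. So at most one of them lies in $\Gamma_t$.

Choose one outside $\Gamma_t$ and add small generic constants to the vectors of its frame. We obtain $z\in V_i\setminus\Gamma_t$ for which the numbers $z_j-p^t_j$, $j\in J$, are distinct. Let $L$ be the set of $v$ minimizing $z_v-p^t_v$. Then $|L\cap J|\le1$, and $p^t-\delta\mathbf 1_L\in V_i$ by (1.3).

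Suppose that this vector lies in $\Gamma$. It differs from $p^t\in\Gamma$, so $L\cap J=\{j\}$ for some $j$. By (1.9) with $u=t$, we get $t\in L$ and $j\in A_t$. By the choice of $L$, this means that $z_l-z_t\ge p^t_l$ for all $l\in J$, with equality for $l=j$. So $z\in\Gamma_t$, a contradiction. Thus $(t,L)$ is a defect of $V_i$.

Now choose a defect $(t,L)$ of $V_i$ with $|L|$ minimal, and fix $\ell\in L$. Among the defects of $V_i$ with this set $L$, choose $t$ so that $\sum_v(p^t_v-p^t_\ell)$ is minimal. Suppose that $p^t-\delta\mathbf 1_L\notin\Gamma_u$. We show that $u\sim t$.

Put $p':=p^u+p^t_u$ and $L':=L\cap M(t,u)$. For small $\delta$,
$$p'-\delta\mathbf 1_{L'}=p'\wedge(p^t-\delta\mathbf 1_L)\in V_i .$$
Since $u\in M(t,u)$ and $M(u,u)=[n]$, the condition on the right of (1.9) is the same for $(u,L')$ as for $(t,L)$. Hence $p^u-\delta\mathbf 1_{L'}\notin\Gamma_u$, and $(u,L')$ is a defect of $V_i$.

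By the minimality of $|L|$ we have $L'=L$, and in particular $p'_\ell=p^t_\ell$. Since $p'\le p^t$, the minimality of the sum forces $p'=p^t$. Thus $u\sim t$. □

**Proof (of Lemma 1.5).** Fix an equivalence class $\tau$ and an element $t\in\tau$, and write $A_\tau:=A_t$. For $k\in J$ put
$$N_k:=\{u\notin J\cup\tau:\ k\in M(t,u)\}.$$
By (1.9), a reduced defect $(t,L)$ is determined outside $J\cup\tau$:
$$L\setminus(J\cup\tau)=N_k\ \text{ if }L\cap J=\{k\},\qquad L\subset\tau\ \text{ if }L\cap J=\emptyset .$$

Choose a reduced defect $(t_i,L_i)$ of $V_i$ for each $i\in E_J$. Distribute the indices $i$ with $t_i\in\tau$ into $r$ groups, labelled by $k\in J$. The index $i$ goes to group $k$ if $L_i\cap J=\{k\}$. All indices with $L_i\cap J=\emptyset$ go to one fixed group whose label lies in $A_\tau$. It suffices to prove that each group has at most $2|\tau|$ members, since the sizes of the classes sum to $n-r$.

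Fix a group $k$, and put $\Omega:=\tau\cup\{k\}$ and $K_i:=L_i\cap\Omega$. The sets $K_i$ are nonempty. We have $L_i=K_i\cup N_k$ if $k\in K_i$, and $L_i=K_i$ otherwise.

Suppose that a nonempty subfamily of the $K_i$ covers every element of its union $K$ at least twice. Then the corresponding $L_i$ cover their union $L$ at least twice. Lemma 1.2, applied to $q=p^t$ and $z^i=p^t-\delta\mathbf 1_{L_i}$, gives $p^t-\delta\mathbf 1_L\in V$. As $|L\cap J|\le1$, Lemma 1.10 yields

$$(1.12)\qquad p^t-\delta\mathbf 1_L\in\Gamma\quad\text{for small }\delta .$$

First, let $k\notin A_\tau$. Then $L\cap J=\{k\}$, and (1.12) contradicts (1.9) for $u=t$, whether or not $t\in L$. So no such subfamily exists. The vectors $\mathbf 1_{K_i}\in\mathbb R^\Omega$ are therefore linearly independent, because the sets involved in a nontrivial linear relation would form such a subfamily. The group has at most $|\tau|+1\le2|\tau|$ members.

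Secondly, let $k\in A_\tau$. Every $K_i$ is a proper subset of $\Omega$. Indeed, if $K_i=\Omega$, then (1.9) places $p^t-\delta\mathbf 1_{L_i}$ in $\Gamma_u$ for all $u\in\tau$, and a reduced defect does not allow this.

On the other hand, (1.12) implies $K=\Omega$. The set $L$ meets $J$, because a point of $\Gamma$ is determined by its coordinates in $J$. So $k\in K$, and then (1.9) forces $u\in L$ for every $u\in\tau$. Thus the sets $K_i$ satisfy the hypothesis of Lemma 1.4, and the group has at most $2|\Omega|-2=2|\tau|$ members. □

## 2. Bounding irredundant families of cones extended by infinity

We return to arbitrary cones in $\mathbb R_\infty^n$. They need not be closed or polyhedral.

**Theorem 2.1.** *For all $1\le r<n$ we have $H(n,r)\le B(n,r)<2\binom nr$.*

The *support* of a vector is the set of its finite coordinates. Let $\Sigma$ be the union of the supports of the vectors of $V$, and put $\sigma:=|\Sigma|$. Taking a minimum of finitely many vectors, we find $y\in V$ with support $\Sigma$. Let $E_\infty$ be the set of $i$ such that some vector of $V_i$ has a finite coordinate outside $\Sigma$, and let $E_0:=[m]\setminus E_\infty$.

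**Lemma 2.2.** *For any cones $C_1,\dots,C_m$ we have $|E_\infty|\le n-\sigma$.*

**Proof (of Lemma 2.2).** For $i\in E_\infty$ choose $z^i\in V_i$ with a finite coordinate outside $\Sigma$. If $|E_\infty|>n-\sigma$, apply the dependence theorem to the restrictions of these vectors to $[n]\setminus\Sigma$.

For a large constant $\Lambda$, the vector $y\wedge\bigwedge(z^i+\lambda_i+\Lambda)$, taken over the resulting subfamily, agrees with $y$ on $\Sigma$. By Lemma 1.2 it lies in $V$. But it has a finite coordinate outside $\Sigma$, a contradiction. □

**Proof (of Theorem 2.1).** Let $C_1,\dots,C_m$ be $r$-irredundant. If $E_0=\emptyset$, then $m\le n\le\binom nr\le B(n,r)$ by Lemma 2.2. So assume that $E_0\neq\emptyset$.

For $i\in E_0$, choose a set $W_i\subset V_i$ of $r+1$ vectors satisfying (0.2). Their supports lie in $\Sigma$, so $\sigma\ge r+1$. Replace each $z\in W_i$ by $z\wedge(y+\Lambda)$ with $\Lambda$ large. This preserves (0.2) and makes every support equal to $\Sigma$. We regard these vectors and $y$ as elements of $\mathbb R^\Sigma$.

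For $i\in E_0$, let $C'_i\subset\mathbb R^\Sigma$ be the cone generated by $y$ and all the $W_k$ with $k\in E_0\setminus\{i\}$. A cone generated by finitely many finite vectors is compact (Develin & Sturmfels 2004). The cone $C'_i$ is contained in $C_i$, and also in every $C_k$ with $k\in E_\infty$.

Hence $\bigcap_{i\in E_0}C'_i$ is compact, contains $y$, and lies in $V$, so its dimension is at most $r$. After deleting $C'_i$ the intersection contains $W_i$, so its dimension exceeds $r$. Theorem 1.1 and Lemma 2.2 give
$$m\le B(\sigma,r)+n-\sigma .$$

Finally, $B(s+1,r)\ge B(s,r)+1$ for $s\ge r+1$. Indeed, the fraction in the definition of $B(s,r)$ is at least 1 and increases with $s$, while $\binom sr$ increases by at least 1. Therefore $m\le B(n,r)$. □

Passing to an inclusion-minimal subsystem, and using Lemma 2.2 with $\Sigma=\emptyset$ for dimension 0, we obtain the following.

**Corollary 2.3.** *Consider a finite system of tropical linear or min-linear equations in $n$ unknowns whose solution cone has dimension $r$. It has a subsystem whose solution cone also has dimension $r$, with at most $n$ equations if $r=0$, and with fewer than $2\binom nr$ equations if $r\ge1$. In all cases fewer than $2\binom n{\lfloor n/2\rfloor}$ equations suffice.*

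## 3. Lower bounds via set systems

To a family of subsets of $[n]$, called *edges*, we associate a system (0.1) with one row for each edge. The row has coefficient 0 on the edge and 1 elsewhere. If $L$ is the set of minimal coordinates of a nontrivial solution, then

$$(3.1)\qquad\text{no edge meets }L\text{ in exactly one element.}$$

Following Dukes (2015), we call a family of sets *$r$-laminar* if any two members with at least $r$ common elements are nested.

**Theorem 3.2.** *Let $1\le r<n$.*

*i) There is an $r$-irredundant system (0.1) of $\binom{n-1}r$ equations with coefficients in $\{0,1\}$.*

*ii) There is an $r$-irredundant system of $\binom nr$ min-linear equations.*

*iii) If $\mathcal F$ is a nonempty $r$-laminar family of proper subsets of $[n]$, each of size at least $r$, then $H(n,r)\ge|\mathcal F|$.*

*In each of these constructions the intersection has dimension exactly $r$.*

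**Proof.** Let $U$ be the cone of vectors in which at most $r-1$ coordinates exceed the minimal one. It has dimension $r$. In all three constructions the intersection will be $U$.

i) As in Yu & Yuster (2006, Lemma 5), take the edges $I\cup\{n\}$ with $I\subset[n-1]$ and $|I|=r$. Every vector of $U$ is a solution.

Conversely, suppose that the complement of a nonempty set $L$ has at least $r$ elements. If $n\in L$, then $n$ and $r$ elements of the complement form an edge. If $n\notin L$, then $n$, some $r-1$ further elements of the complement, and one element of $L$ form an edge. In both cases (3.1) fails. So the solution cone is $U$.

Now delete the edge $I\cup\{n\}$. Every other edge has at least two elements outside $I$. Hence all vectors that are zero outside $I$ and positive on $I$ become solutions. Together with their shifts they form a set of dimension $r+1$.

ii) For every $I\subset[n]$ with $|I|=r$, take the equation $\min_{j\in I}x_j=\min_{j\in[n]}x_j$. These equations define $U$. After deleting the equation for $I$, all vectors that are zero outside $I$ and positive on $I$ are solutions.

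iii) For $F\in\mathcal F$, let $\mathcal L_F$ consist of $[n]$, all sets of size less than $r$, and all members of $\mathcal F$ except $F$. This family is closed under intersection. Hence the vectors $x$ such that $\{v:x_v>\lambda\}\in\mathcal L_F$ for all real $\lambda$ form a cone $C_F$. The intersection of these cones is $U$.

Choose $I\subset F$ with $|I|=r-1$. Consider the vectors that are zero outside $F$, equal to some $a>0$ on $F\setminus I$, and greater than $a$ on $I$. They lie in every $C_{F'}$ with $F'\ne F$. Together with their shifts they form a set of dimension $r+1$. □

Theorems 2.1 and 3.2 prove (0.3) and (0.4). Since $\binom n{\lfloor n/2\rfloor}\le2\binom{n-1}{\lfloor(n-1)/2\rfloor}$, the last bound of Corollary 2.3 is optimal up to a factor of 4 for $n\ge3$, already for systems (0.1) with coefficients 0 and 1.

**Corollary 3.3.** *We have $H(n,1)=B(n,1)=2n-2$. If $n>r+1$ and a Steiner system $S(r,r+1,n)$ exists, then $H(n,r)\ge\bigl(1+\frac1{r+1}\bigr)\binom nr$.*

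**Proof.** For the first claim, take the sets of leaves below the non-root vertices of a rooted binary tree with $n$ leaves. For the second, take all sets of size $r$ together with the blocks of the Steiner system. □

## 4. Witnessing uniqueness of a solution of a tropical linear system

By Corollary 3.3, it can take $2n-2$ cones to cut out a single point of the tropical projective space. For equations of type (0.1) the answer lies halfway between this and the classical $n-1$, up to a bounded term.

**Theorem 4.1.** *Let $n\ge2$. If (0.1) has a unique solution in the tropical projective space, then so does some subsystem of at most $\lfloor3n/2\rfloor-2$ equations. For every $n\ge2$ there is a system with coefficients in $\{0,1\}$ for which this many equations are needed.*

**Proof.** Let $y$ be the solution. We may assume that deleting any equation destroys uniqueness. We use the notation $\Sigma,\sigma,E_\infty,E_0$ of Section 2, with $C_i$ the solution cone of the $i$-th equation. If $E_0=\emptyset$, then $m\le n-\sigma\le n-1\le\lfloor3n/2\rfloor-2$ by Lemma 2.2. So assume that $E_0\ne\emptyset$.

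For $i\in E_0$, the cone $V_i$ contains a nontrivial vector which is not a shift of $y$ and whose support lies in $\Sigma$. By (1.3), applied on the coordinates in $\Sigma$, there is a nonempty proper subset $L_i\subset\Sigma$ with $y-\delta\mathbf 1_{L_i}\in V_i$ for small $\delta$. In particular, $\sigma\ge2$.

Form a graph on $\Sigma$ as follows. An equation whose minimum at $y$ is finite and attained in exactly two columns gives an edge joining these columns. For $v\in\Sigma$ the vector $y+\delta\mathbf 1_{\{v\}}$ is not a solution, and for small $\delta$ only an edge containing $v$ can be violated by it. So the graph has no isolated vertices, and it has $g\le\sigma/2$ connected components.

Choose $\sigma-g$ equations forming a spanning forest. If $i\in E_0$ is not among them, then $y-\delta\mathbf 1_{L_i}$ satisfies all the forest equations, so $L_i$ is a union of components.

Regard these $L_i$ as subsets of the set of components. They satisfy the hypothesis of Lemma 1.4. Indeed, if a nonempty subfamily covered its union $L\ne\Sigma$ at least twice, then $y-\delta\mathbf 1_L$ would be a second solution by Lemma 1.2. Hence there are at most $2g-2$ of them. Together with Lemma 2.2 this gives
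$$m\le(n-\sigma)+(\sigma-g)+(2g-2)=n+g-2\le\lfloor3n/2\rfloor-2 .$$

For the lower bound, put $g:=\lfloor n/2\rfloor$. Partition $[n]$ into sets $Y_1,\dots,Y_g$ of size 2, except for one set of size 3 if $n$ is odd, and choose $b_k\in Y_k$. Take as edges the $n-g$ pairs forming a path through each $Y_k$, and the sets
$$Y_1\cup\{b_k\},\qquad Y_k\cup\{b_1\},\qquad 2\le k\le g .$$
The associated system has $n+g-2=\lfloor3n/2\rfloor-2$ equations, and the zero vector is a solution.

Let $L$ be the set of minimal coordinates of a nontrivial solution. By (3.1) for the pairs, $L$ is a union of sets $Y_k$. By (3.1) for the other edges, $L$ contains $Y_k$ if and only if it contains $Y_1$. So $L=[n]$, and the solution is unique.

It remains to give a second solution after deleting any one edge.

- Every pair has an element $v$ lying in no other pair. After deleting this pair, $\frac12\mathbf 1_{\{v\}}$ is a solution.
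- After deleting $Y_k\cup\{b_1\}$, the vector $\frac12\mathbf 1_{Y_k}$ is a solution.
- After deleting $Y_1\cup\{b_k\}$, the vector $\frac12\mathbf 1_{[n]\setminus Y_k}$ is a solution.

Thus no proper subsystem has a unique solution. □
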